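# The critical order of ∇-monotonicity in equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigi and Passacantando proved that strong ∇-monotonicity of a bifunction $f$ makes the operator $G(x)=\nabla_yf(x,x)$ strongly monotone, and asked whether the strict version also holds. It does not, and this paper determines how far their theorem can be improved. Say that $f$ has order $p\ge2$ if the expression defining ∇-monotonicity is at least a positive multiple of $\|y-x\|^p$. For bifunctions of Hölder smoothness $s\in(1,4]$, order $p$ forces $G$ to be strictly monotone if and only if $p<m:=\min\{s+1,4\}$. For $s\le p<m$, the operator is uniformly monotone on compact convex sets with the optimal exponent $2+(p-2)(m-s)/(m-p)$. For $p\ge m$ and a compact feasible set, every monotone operator of smoothness $s$ occurs as $G$. Uniqueness of the solution fails at order four even for quartic polynomials and for Nash games with quartic costs.

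**Keywords:** equilibrium problems; ∇-monotonicity; uniform monotonicity; Nash equilibria.

**AMS Subject Classification:** 90C33; 47H05; 91A10

## 1. Introduction

Given a nonempty closed convex set $C\subseteq\mathbb R^n$ and a bifunction $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$, the *equilibrium problem* is

$$\text{find } x^*\in C \text{ s.t. } f(x^*,y)\ge0,\quad\forall y\in C. \tag{EP}$$

It covers convex optimization, variational inequalities and Nash games (see [2]). Throughout, $f$ is continuously differentiable and, for each $x\in C$, the function $f(x,\cdot)$ is convex and vanishes at $x$. Then (EP) has the same solutions as the variational inequality on $C$ with operator $G(x):=\nabla_yf(x,x)$ (see [5]).

Descent methods based on gap functions depend on the sign of

$$\Gamma(x,y):=\langle\nabla_xf(x,y)+\nabla_yf(x,y),\,y-x\rangle .$$

The bifunction is *∇-monotone* on $C$ if $\Gamma\ge0$ on $C\times C$. It is *strictly* so if $\Gamma(x,y)>0$ for $x\ne y$, and *strongly* so if $\Gamma(x,y)\ge\tau\|y-x\|^2$ for some $\tau>0$. The strict condition ensures that stationary points of gap functions solve (EP) [1, 10].

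In their comparison of twelve monotonicity conditions, Bigi and Passacantando showed that ∇-monotonicity and strong ∇-monotonicity of a $C^2$ bifunction make $G$ monotone and strongly monotone, respectively [3, Theorem 4.3]. They left open whether strict ∇-monotonicity makes $G$ strictly monotone. A positive answer would confine the methods that assume this condition to problems with at most one solution. Parametric versions of several monotonicity conditions were later studied in [4], but no answer to the question seems to have been published.

The answer is negative, and a one-line example shows it. The main purpose of the paper is to locate the point between the strong and the strict condition at which the implication breaks down. Suppose that $\Gamma(x,y)\ge\tau\|y-x\|^p$. The values of $p\ge2$ for which this forces $G$ to be strictly monotone are exactly

- $p=2$ for $C^1$ bifunctions,
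- $p\le3$ for $C^2$ bifunctions,
- $p<4$ for $C^3$ bifunctions, and still $p<4$ for polynomials.

Section 2 introduces the scales of monotonicity and smoothness. Section 3 finds the threshold on the Hölder scale, for arbitrary moduli in place of powers, and the optimal exponent of monotonicity of $G$ below it. Section 4 derives the list above, bounds the solution set at order four, and treats polynomials and games.

## 2. Orders of monotonicity and smoothness

**Definition 2.1** Let $\omega:(0,\infty)\to[0,\infty)$ be nondecreasing. $f$ is *∇-monotone with modulus $\omega$* on $C$ if

$$\Gamma(x,y)\ge\omega(\|y-x\|),\qquad\forall x,y\in C,\ x\neq y.$$

If $\omega(t)=\tau t^p$ with $\tau>0$ and $p\ge2$, then $f$ is said to have *order $p$* with constant $\tau$.

Order 2 is strong ∇-monotonicity. On a compact set, every strictly ∇-monotone bifunction has a positive modulus, so the definition covers the whole range between the two conditions. The analogue for operators is classical (it is called $\xi$-monotonicity in [6]).

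**Definition 2.2** $G$ is *monotone of order $q$* on $B\subseteq\mathbb R^n$ if there is $c>0$ such that

$$\langle G(y)-G(x),y-x\rangle\ge c\|y-x\|^q,\qquad\forall x,y\in B.$$

For the neighbouring conditions of [3], the order passes from $f$ to $G$ without loss. For monotonicity this is the argument of [8, Proposition 2.1.17], and $\nabla_{xy}$-monotonicity reduces to that case as in [3, Theorem 3.1]. For c-monotonicity, suppose that $f(x,y)+\langle\nabla_xf(x,y),y-x\rangle\ge\tau\|y-x\|^p$ on $C\times C$, and put $d=y-x$ and $g(t)=f(x+td,y)/(1-t)$. Then

$$g(0)\ge\langle G(x),d\rangle,\qquad g'(t)\ge\tau(1-t)^{p-2}\|d\|^p,\qquad \lim_{t\uparrow1}g(t)=\langle G(y),d\rangle,$$

so $G$ has order $p$. For ∇-monotonicity the outcome depends on smoothness.

**Definition 2.3** Write $s>0$ as $k+\beta$, with $k$ an integer and $0<\beta\le1$. A mapping is *$s$-smooth* if it is $C^k$ and its derivatives of order $k$ are $\beta$-Hölder continuous on bounded sets.

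Thus 2-smooth means $C^{1,1}$, and every $C^4$ mapping is 4-smooth. From now on, bifunctions are considered for $1<s\le4$, and

$$m:=\min\{s+1,4\}.$$

The following standard test will be applied to the examples.

**Lemma 2.4** *Let $v$ vanish on a proper linear subspace $Z$ and be $C^\infty$ off $Z$. Suppose that, on bounded sets, its derivatives of order $j$ are $O(\operatorname{dist}(\cdot,Z)^{s-j})$ for $0\le j\le k+1$, where $s=k+\beta$. Then $v$ is $s$-smooth. In particular, a positively homogeneous function of degree at least $s$ is $s$-smooth if it is $C^\infty$ off the origin.*

*Proof.* By induction on the order, $v$ is $C^k$ and its derivatives up to order $k$ vanish on $Z$. Let $w$ be a derivative of order $k$, and let $\operatorname{dist}(a,Z)\ge\operatorname{dist}(b,Z)$. If $\|a-b\|\le\operatorname{dist}(a,Z)/2$, the segment $[a,b]$ stays at distance at least $\|a-b\|$ from $Z$. The mean value theorem then gives $|w(a)-w(b)|=O(\|a-b\|^\beta)$. Otherwise $|w(a)|+|w(b)|=O(\operatorname{dist}(a,Z)^\beta)=O(\|a-b\|^\beta)$. ∎

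## 3. Relations between the orders of $f$ and $G$

Fix a point $z$, a unit vector $u$ and a length $T>0$, and put

$$\phi(t,\xi):=f(z+tu,\,z+(t+\xi)u),\qquad \Delta(\xi):=\phi(T,\xi)-\phi(0,\xi).$$

The quantity to be estimated is

$$\delta:=\Delta'(0)=\langle G(z+Tu)-G(z),u\rangle,$$

while the information available concerns

$$\Gamma(z+tu,\,z+(t+\xi)u)=\xi\,\partial_t\phi(t,\xi). \tag{1}$$

The proof in [3] lets $\xi$ tend to zero. Here $\xi=h$ is compared with $\xi=-h$, which cancels the even part of $\Delta$, and $h$ is then balanced against $T$. This balancing is the device behind inequalities of Landau–Kolmogorov type.

**Lemma 3.1** *Let $f$ be ∇-monotone with modulus $\omega$ on $C$. Let $h>0$, and suppose that the segment $[z-hu,\,z+(T+h)u]$ lies in a bounded set $B\subseteq C$. Then*

$$\frac{\Delta(h)-\Delta(-h)}{2h}\ge\frac{T\omega(h)}{h^2}. \tag{2}$$

*If $f$ is $s$-smooth, there is a constant $M$, depending only on $f$, $s$ and $B$, such that*

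$$\delta\ge\frac{T\omega(h)}{h^2}-Mh^{m-2}T^{s+1-m}, \tag{3}$$

*and, if $s>2$, also*

$$\delta\ge\frac{T\omega(h)}{h^2}-MTh^{s-2}. \tag{4}$$

*Proof.* Integrating (1) over $t\in[0,T]$ gives $\Delta(h)\ge T\omega(h)/h$ and $-\Delta(-h)\ge T\omega(h)/h$, which proves (2).

For a function $v$ of one variable, write $D_\xi v:=v(\xi)+v(-\xi)-2v(0)$. Then

$$\frac{\Delta(h)-\Delta(-h)}{2h}=\delta+\frac1{2h}\int_0^hD_\xi\Delta'\,d\xi. \tag{5}$$

If $v$ is $a$-smooth with $0<a\le2$, then $|D_\xi v|\le2[v]\xi^a$. Here $[v]$ is the Hölder constant of $v$ if $a\le 1$, and of $v'$ if $a>1$.

The function $g:=\partial_\xi\phi$ is $(s-1)$-smooth on $[0,T]\times[-h,h]$, with constants depending only on $f$, $s$ and $B$. Moreover $\Delta'=g(T,\cdot)-g(0,\cdot)$. Three bounds follow for $0<\xi\le h$.

- If $s\le3$, taking $a=s-1$ gives $|D_\xi\Delta'|\le M\xi^{s-1}$.
- If $s>3$, then $\partial_\xi^2g$ is $(s-3)$-Hölder. Hence $|\Delta'''|\le MT^{s-3}$ and $|D_\xi\Delta'|\le MT^{s-3}\xi^2$.
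- If $s>2$, then $\partial_tg$ is $(s-2)$-smooth and $\Delta'=\int_0^T\partial_tg(t,\cdot)\,dt$. Hence $|D_\xi\Delta'|\le MT\xi^{s-2}$.

Together with (2) and (5), the first two bounds give (3) and the third gives (4). ∎

For $s\le p<m$, define

$$\gamma:=\frac{m-s}{m-p}\ge1,\qquad q:=2+(p-2)\gamma . \tag{6}$$

**Theorem 3.2** *Let $f$ be ∇-monotone with modulus $\omega$ on $C$. The following statements hold:*

*a) $G$ is monotone on $C$, and it is strongly monotone if $f$ has order 2;*

*b) if $f$ is $s$-smooth and $\limsup_{t\downarrow0}\omega(t)/t^m=\infty$, then $G$ is strictly monotone on $C$;*

*c) if $f$ is $s$-smooth and has order $p<s$, then $f$ is strongly ∇-monotone and $G$ is strongly monotone on every compact convex subset of the relative interior of $C$;*

*d) if $f$ is $s$-smooth and has order $p$ with $s\le p<m$, then $G$ is monotone of order $q$ on every compact convex subset of $C$.*

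Statement a) is [3, Theorem 4.3] without the assumption of second derivatives.

*Proof.*

a) Given distinct $x,y\in C$, let $u=(y-x)/\|y-x\|$ and let $[z,z+Tu]$ lie in the open segment $(x,y)$. Letting $h\downarrow0$ in (2) gives $\delta\ge0$, and $\delta\ge\tau T$ in the case of order 2. Both claims follow when the subsegment tends to $[x,y]$.

Consequently $t\mapsto\langle G(x+tu),u\rangle$ is nondecreasing along $[x,y]$, and every subsegment satisfies

$$\langle G(y)-G(x),y-x\rangle\ge\|y-x\|\,\delta\ge0. \tag{7}$$

b) Take the middle third of $[x,y]$, so that $T=\|y-x\|/3$ and any $h\le T$ is allowed. By (3),

$$\delta\ge h^{m-2}\Big(T\,\frac{\omega(h)}{h^m}-MT^{s+1-m}\Big).$$

This is positive for a suitable small $h$, and (7) completes the proof.

c) Here $s>p\ge2$, so $f$ is $C^2$. Let $B$ be the given subset and $V$ the linear space parallel to the affine hull of $C$. Choose $\eta>0$ such that

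$$B':=B+\{v\in V:\|v\|\le2\eta\}\subseteq C,$$

and let $M$ be the constant for $B'$. Since $p<s$, some $h\le\eta$ satisfies $c:=\tau h^{p-2}-Mh^{s-2}>0$. For $z\in B$ and a unit vector $u\in V$, divide (4) by $T$ and let $T\downarrow0$. This gives

$$\partial_t\partial_\xi\phi(0,0)=\langle u,\nabla G(z)u\rangle\ge c.$$

Also $\partial_t\phi(0,0)=0$, because $\phi(t,0)=0$ for small $t$. By (1) and the uniform continuity of the second derivatives on bounded sets, there is $\eta'>0$, independent of $z$ and $u$, such that $\Gamma(z,z+\xi u)\ge c\xi^2/2$ for $|\xi|\le\eta'$.

For points of $B$ at distance greater than $\eta'$, order $p$ gives $\Gamma(x,y)\ge\tau(\eta')^{p-2}\|y-x\|^2$. Thus $f$ is strongly ∇-monotone on $B$, and a) applies on $B$.

d) Let $B$ be the given subset and $M$ its constant. Choose $\varepsilon>0$ with

$$M\varepsilon^{m-p}\le\tau/2,\qquad \varepsilon(\operatorname{diam}B)^{\gamma-1}\le1.$$

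For distinct $x,y\in B$, take the middle third of $[x,y]$ and $h=\varepsilon T^\gamma\le T$. Since $h^{m-p}=\varepsilon^{m-p}T^{m-s}$, inequality (3) yields

$$\delta\ge Th^{p-2}\big(\tau-Mh^{m-p}T^{s-m}\big)\ge\frac\tau2\,\varepsilon^{p-2}\,T^{q-1}.$$

The claim follows from (7) and $T=\|y-x\|/3$. ∎

The remainder of the section shows that the theorem is sharp. All the constructions have the form $f(x,y)=\psi(x,d)$ with $d=y-x$, for which

$$\Gamma(x,y)=\langle\nabla_x\psi(x,d),d\rangle,\qquad G(x)=\nabla_d\psi(x,0). \tag{8}$$

The first one answers the question of [3].

**Example 3.3** Let $C=[-1,1]$ and

$$f(x,y)=(y-x)^2+x(y-x)^3+(y-x)^4 .$$

For $x\in C$, the second derivative in $y$ is $2+6xd+12d^2\ge2-\frac34x^2>0$. By (8), $\Gamma(x,y)=(y-x)^4$ and $G=0$. Hence $f$ is strictly ∇-monotone, yet every point of $C$ solves (EP). Replacing the coefficient $x$ of the cubic term by $\tanh x$ gives an analytic, strictly ∇-monotone bifunction on $C=\mathbb R$ with $G=0$.

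On compact sets, as soon as the assumption on $\omega$ in Theorem 3.2 b) fails, any sufficiently smooth monotone operator is possible. The proof adds a term that vanishes to first order on the diagonal, as in the auxiliary problem principle [4, 11].

**Theorem 3.4** *Let $C$ be compact, and let $\omega$ be a modulus with $\limsup_{t\downarrow0}\omega(t)/t^m<\infty$. Let $F:\mathbb R^n\to\mathbb R^n$ be $s$-smooth and monotone on $C$. Then there is an $s$-smooth bifunction $f$ with $G=F$ that has order $m$ and is ∇-monotone with modulus $\omega$ on $C$. If $s\ge3$, then $f(x,y)-\langle F(x),y-x\rangle$ can be taken to be a polynomial of degree four.*

*Proof.* Choose $\tau>0$ with $\omega(t)\le\tau t^m$ for $0<t\le\operatorname{diam}C$. With $a=\min\{s,2\}$ and $K>0$, let

$$\psi(x,d)=\langle F(x),d\rangle+\tau\Big[\langle x,d\rangle\|d\|^{m-2}+K\big(\|d\|^a+\|d\|^4\big)\Big]. \tag{9}$$

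The mapping $d\mapsto\|d\|^{m-2}d$ is polynomial if $s\ge3$ and homogeneous of degree $s$ otherwise. The function $\|d\|^a$ is polynomial if $s\ge2$ and homogeneous of degree $s$ otherwise. By Lemma 2.4, $f$ is $s$-smooth.

For $x\in C$ and $d\neq0$, the Hessian in $d$ of $\langle x,d\rangle\|d\|^{m-2}$ has norm at most $c\|d\|^{m-3}$, with $c$ independent of $x$ and $d$. The smallest eigenvalue of the Hessian of $\|d\|^a+\|d\|^4$ is at least $a(a-1)\|d\|^{a-2}+4\|d\|^2$. Since $a-2\le m-3\le2$, we have

$$\|d\|^{m-3}\le\|d\|^{a-2}+\|d\|^2 .$$

Thus, for large $K$, the $C^1$ function $\psi(x,\cdot)$ has a positive semidefinite Hessian off the origin and is convex on $\mathbb R^n$.

Finally, (8) gives $G=F$ and, for $x,y\in C$,

$$\Gamma(x,y)=\langle d,\nabla F(x)d\rangle+\tau\|d\|^m\ge\tau\|d\|^m .\qquad∎$$

Taking $F=0$ shows that the condition on $\omega$ in Theorem 3.2 b) is necessary on every compact $C$ with more than one point. The exponent in d) cannot be lowered either.

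**Theorem 3.5** *Let $p\ge2$ and $s\le p<m$. There is an $s$-smooth bifunction of order $p$ on $C=[-1,1]$ with $G(x)=x|x|^{q-2}$. This operator is not monotone of any order smaller than $q$ on any neighbourhood of $0$.*

*Proof.* The bifunction has two main terms. The first gives order $p$ where $|x|\ge|d|^{1/\gamma}$, and the second does so where $|x|\le|d|^{1/\gamma}$.

*The first term.* Let

$$\psi_1(x,d)=xd\,(x^2+d^2)^{(q-2)/2}.$$

It is homogeneous of degree $q\ge p\ge s$, hence $s$-smooth. It satisfies $\partial_d\psi_1(x,0)=x|x|^{q-2}$ and $d\,\partial_x\psi_1\ge d^2|x|^{q-2}$. Since $(q-2)/\gamma=p-2$,

$$d\,\partial_x\psi_1\ge|d|^p\qquad\text{if }|x|\ge|d|^{1/\gamma}. \tag{10}$$

*The second term for $s\le3$.* Here $1/\gamma=s+1-p$. Let $\Theta$ be a nondecreasing $C^\infty$ function whose derivative has compact support and equals 1 on $[-1,1]$. Set

$$\psi_2(x,d)=d|d|^{s-1}\,\Theta\big(x|d|^{-1/\gamma}\big),\qquad\psi_2(x,0)=0.$$

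On each side of the line $d=0$, induction gives

$$\partial_x^i\partial_d^j\psi_2=|d|^{s-j-i/\gamma}\,\Theta_{ij}\big(x|d|^{-1/\gamma}\big),$$

where $\Theta_{ij}$ has a compactly supported derivative and is therefore bounded. As $\gamma\ge1$, these derivatives are $O(|d|^{s-i-j})$ on bounded sets. By Lemma 2.4, $\psi_2$ is $s$-smooth. Moreover,

$$d\,\partial_x\psi_2=|d|^p\,\Theta'\big(x|d|^{-1/\gamma}\big)$$

is nonnegative, and it equals $|d|^p$ if $|x|\le|d|^{1/\gamma}$.

*The second term for $3<s<4$.* Here $(4-s)/\gamma=4-p$. Set

$$\psi_2(x,d)=xd^3(x^2+d^2)^{(s-4)/2},\qquad\psi_2(0,0)=0.$$

It is homogeneous of degree $s$, hence $s$-smooth. Off the origin,

$$d\,\partial_x\psi_2=d^4(x^2+d^2)^{(s-6)/2}\big(d^2+(s-3)x^2\big)\ge(s-3)\,d^4(x^2+d^2)^{(s-4)/2}.$$

If $|x|\le|d|^{1/\gamma}$ and $|d|\le2$, then $x^2+d^2\le5|d|^{2/\gamma}$. The last expression is then at least $\frac{s-3}5|d|^p$.

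*The bifunction.* Let $\chi$ be a $C^\infty$ function with compact support that equals 1 on $[-2,2]$. With $a=\min\{s,2\}$, put

$$\psi(x,d)=\chi(d)\big(\psi_1(x,d)+\psi_2(x,d)\big)+K|d|^a .$$

For $|x|\le1$ and $d\ne0$, the second derivative in $d$ of the first summand is $O(|d|^{a-2})$, uniformly in $x$, and vanishes for large $|d|$. Hence $\psi(x,\cdot)$ is convex on $\mathbb R$ if $K$ is large.

The last summand affects neither $\Gamma$ nor $G$, and $\partial_d\psi_2(x,0)=0$. By (8), (10) and the bounds on $\psi_2$, the bifunction has order $p$ on $C$ and $G(x)=x|x|^{q-2}$. The final claim follows from $(G(x)-G(0))x=|x|^q$. ∎

An example from [3] shows that Theorem 3.2 c) does not extend to the boundary.

**Example 3.6** Restrict [3, Example 4.1] to $C=[0,1]^2$. That is, let $f(x,y)=\langle F(x),y-x\rangle$ with $F(x)=(x_1+x_2+x_1^2,\ x_1+x_2+x_2^2)$. Then

$$\Gamma(x,y)=(d_1+d_2)^2+2x_1d_1^2+2x_2d_2^2 .$$

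If $d_1d_2\ge0$, this is at least $\|d\|^2$. If $d_1<0<d_2$, then $x_1\ge|d_1|$ and $|d_1+d_2|\le1$, so $\Gamma(x,y)\ge|d_1+d_2|^3+2|d_1|^3$. The remaining case is symmetric.

Hence $f$ is 4-smooth and has order 3. However, $G=F$ is not strongly monotone on $C$, since $x=(t,0)$ and $y=(0,t)$ give $\langle F(y)-F(x),y-x\rangle=2t^3$.

The exponent $q$ also governs the stability of the solution. Let $C$ be compact and let $f$ be as in Theorem 3.2 d). Denote by $x(v)$ the unique solution of (EP) for the bifunction $f(x,y)-\langle v,y-x\rangle$. Adding the variational inequalities for $v$ and $w$ gives

$$c\,\|x(v)-x(w)\|^q\le\langle v-w,\,x(v)-x(w)\rangle .$$

Thus $x(\cdot)$ is Hölder continuous with exponent $1/(q-1)$. This is optimal, because the bifunction of Theorem 3.5 has $|x(v)|=|v|^{1/(q-1)}$ for $|v|\le1$.

Table 1 collects the results. The middle range is empty for $s=4$. Away from the relative boundary, a $C^4$ bifunction of order $p<4$ therefore has order 2 on compact convex sets.

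**Table 1.** The operator $G$ of an $s$-smooth bifunction of order $p\ge2$ on a compact set $C$.

| Order of $f$ | Behaviour of $G$ | Sharpness |
|---|---|---|
| $p<s$ | strictly monotone on $C$; strongly monotone on compact convex subsets of the relative interior | Example 3.6 |
| $s\le p<m$ | monotone of order $2+(p-2)\frac{m-s}{m-p}$ | Theorem 3.5 |
| $p\ge m$ | monotone; every $s$-smooth monotone operator occurs | Theorem 3.4 |

## 4. Particular cases

### 4.1 Differentiable and polynomial bifunctions

For the classes $C^1$ and $C^2$, the critical order itself still forces strict monotonicity.

**Corollary 4.1** *Let $p\ge2$. The implication "if $f$ has order $p$ on $C$, then $G$ is strictly monotone on $C$" holds for all $C$ and all $f$ in a given class exactly when:*

*a) $p=2$, for the class $C^1$;*

*b) $p\le3$, for the class $C^2$;*

*c) $p<4$, for the classes $C^k$ with $3\le k\le\infty$, for analytic bifunctions and for polynomials.*

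*Proof.* Sufficiency in a) is Theorem 3.2 a), and in c) it is Theorem 3.2 b) with $s=3$. In b), $\Delta$ is $C^2$, so the left-hand side of (2) is $\delta+o(h)$. The right-hand side is at least $\tau Th$ for $h\le1$. Hence $\delta>0$, and (7) applies.

For necessity in a) and b), use Theorem 3.4 with $C=[-1,1]$, $F=0$, $\omega(t)=t^p$ and $s=\min\{p-1,3\}$. The resulting bifunction is $C^1$ if $p>2$ and $C^2$ if $p>3$. For c), use Example 3.3. ∎

Although uniqueness is lost at order four, the size of the solution set can still be bounded.

**Theorem 4.2** *Let $f$ be $C^3$ and have order 4 with constant $\tau$ on $C$. Suppose that $|\nabla^3_{yyy}f(x,x)[u,u,u]|\le L$ for all $x\in C$ and all unit vectors $u$. Then any two solutions of (EP) are at distance at most $L/(3\tau)$. The bound is attained in every dimension.*

*Proof.* Two distinct solutions $x,y$ satisfy $\langle G(y)-G(x),y-x\rangle\le0$. By (7), $\delta=0$ on every subsegment of $(x,y)$. Taylor's formula turns (2) into

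$$\frac{h^2}6\,\Delta'''(0)+o(h^2)\ge\tau Th^2 .$$

Therefore $6\tau T\le\Delta'''(0)\le2L$, and it remains to let $T\uparrow\|y-x\|$.

For sharpness, take (9) with $s=4$ and $F=0$ on the closed unit ball. Then $L=6\tau$, and the solution set is the whole ball, of diameter $2=L/(3\tau)$. ∎

The next result shows that the degree in Example 3.3 is minimal, and that its version on the whole space cannot be polynomial.

**Theorem 4.3** *Let $f$ be a polynomial that is strictly ∇-monotone on $C$. Then $G$ is strictly monotone on $C$ in each of the following cases:*

*a) $f$ has degree at most three;*

*b) $C=\mathbb R^n$.*

*Proof.* If $G$ is not strictly monotone, Theorem 3.2 a) and (7) provide an open segment in $C$ on which $\langle G(\cdot),u\rangle$ is constant. Take $[z,z+Tu]$ inside it.

a) The coefficient of $\xi^3$ in $\phi$ does not depend on $t$, so $\Delta$ has degree at most two. Since $\Delta'(0)=0$, it is even. This contradicts $\Delta(h)>0>\Delta(-h)$, which follows from (1) for small $h>0$.

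b) The polynomial $t\mapsto\langle G(z+tu),u\rangle$ equals a constant $c$ on all of $\mathbb R$. Convexity gives $\phi(t,1)\ge c$ for every $t$. By (1), however, $\phi(\cdot,1)$ is a strictly increasing polynomial, so it is unbounded below. ∎

### 4.2 Nash equilibrium problems

Consider $N$ players with scalar strategies and costs $c_i$. Let $x(y_i)$ be the profile $x$ with its $i$-th entry replaced by $y_i$. The Nikaido–Isoda bifunction [12], with the sign that makes it convex in $y$, is

$$f(x,y)=\sum_{i=1}^N\big[c_i(x(y_i))-c_i(x)\big].$$

Here $G_i=\partial c_i/\partial x_i$ and

$$\Gamma(x,y)=\sum_{i=1}^N\big\langle\nabla c_i(x(y_i))-\nabla c_i(x),\,y-x\big\rangle .$$

Positivity of this sum at regularized best responses $y\neq x$ is the convergence assumption of the relaxation method of von Heusinger and Kanzow [7]; see [9] for a recent discussion.

For quadratic costs, strict ∇-monotonicity coincides with the strong condition [3, Section 4.2], so there is at most one equilibrium. For $C^3$ costs, Corollary 4.1 shows that any order $p<4$ has the same consequence. The threshold remains sharp within games.

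**Example 4.4** Let $N\ge2$ and $C=[-b,b]^N$, where $b=1/((N+2)\sqrt N)$. With $\ell=x_1+\dots+x_N$, let

$$c_i(x)=\tfrac12\ell^2+\tfrac13x_i\ell^3,\qquad\text{so that}\qquad G_i(x)=\ell+\tfrac13\ell^3+x_i\ell^2 .$$

Put $w=\ell-x_i$. Then $\partial^2c_i/\partial x_i^2=1+4\ell^2-2w\ell\ge1-w^2/4$. This is positive for every $x_i\in\mathbb R$ when the rivals' strategies are feasible, so each cost is convex in its own variable.

Given $x,y\in C$, write $\sigma=\sum_id_i$ and $\ell_i(\theta)=\ell+\theta d_i$, and let

$$S=\sum_{i=1}^Nd_i^2\int_0^1\ell_i(\theta)^2\,d\theta .$$

Since $f(x,y)=\sum_id_i\int_0^1G_i(x+\theta d_ie_i)\,d\theta$, formula (8) gives

$$\Gamma(x,y)=\sigma^2+S+\sigma\sum_{i=1}^N\int_0^1d_i\,\ell_i(\theta)\big[\ell_i(\theta)+2(x_i+\theta d_i)\big]\,d\theta .$$

The bracket has absolute value at most $(N+2)b=1/\sqrt N$. By the Cauchy–Schwarz inequality, the last term is at least $-|\sigma|\sqrt S$. Moreover $\int_0^1\ell_i(\theta)^2d\theta\ge d_i^2/12$. Hence

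$$\Gamma(x,y)\ge\sigma^2-|\sigma|\sqrt S+S\ge\frac34S\ge\frac1{16}\sum_{i=1}^Nd_i^4\ge\frac{\|y-x\|^4}{16N}.$$

Thus $f$ has order 4. Nevertheless, $G$ vanishes on $\{x\in C:\ell=0\}$, which is an $(N-1)$-dimensional set of Nash equilibria. In particular, strict ∇-monotonicity does not imply Rosen's diagonal strict condition [13], whatever weights are used.

## 5. Conclusions

Strict ∇-monotonicity implies neither strict monotonicity of $G$ nor uniqueness of the solution. For $s$-smooth bifunctions, a modulus $\omega$ guarantees strict monotonicity precisely when $\omega(t)/t^{\min\{s+1,4\}}$ is unbounded near zero. Smoothness beyond the third derivative does not move this threshold, and the value four is already attained by quartic games.

For $s\le p<m$, the optimal order of monotonicity of $G$ and the optimal Hölder exponent of the solution under linear perturbations have been determined. A description of all the operators $G$ that occur in this intermediate range has not been attempted.
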